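\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dist}{dist}

\title{Sharp bounds on the latent dimension of stable autoencoders\\ for PDEs parametrized by Gaussian random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autoencoders are widely used to compress the solutions of PDEs with random coefficients. For Gaussian inputs, Franco, Fraulin, Manzoni and Zunino bounded the expected reconstruction error by the tails of the input and output covariances. Their encoders are merely measurable, and their estimate for $L^\infty$ inputs loses a logarithmic factor. We determine the optimal error of globally Lipschitz autoencoders, for every Gaussian input in a Banach space, every latent dimension $n$ and every bound $\gamma\ge2$ on the product of the two Lipschitz constants. The largest such error over all $1$-Lipschitz solution operators is given by a Gaussian distortion-rate function at the rate $n\log\gamma$, up to absolute constants in the error and in the rate. The upper bound only requires a square-integrable local Lipschitz constant. As a consequence, the covariance tail estimate holds with Lipschitz encoders, without the logarithm and without Lipschitz continuity of the kernel. For Mat\'ern fields of smoothness $\nu$ in dimension $d$, the optimal order is $(n\log\gamma)^{-\nu/d}$.
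\end{abstract}

\section{Introduction}

Neural networks have become a common tool in scientific computing, where they often stand in for solvers that are too expensive to call many times. Reduced Order Models (ROMs) are a case in point. Classical ROMs project the solution of a PDE onto a small linear space. Deep Learning based ROMs (DL-ROMs) \cite{FDM,FMZ} use an autoencoder instead: an encoder $\Psi'$ describes a solution by $n$ real numbers, and a decoder $\Psi$ rebuilds the solution from them. Whoever designs such a model must decide how large the latent dimension $n$ should be.

For PDEs driven by a Gaussian random field $\mu$, this question was studied by Franco, Fraulin, Manzoni and Zunino \cite{FFMZ}. Let $u=\G(\mu)$ be the solution, let $(\lambda_i^\mu,\varphi_i)$ be the covariance eigenpairs of $\mu$, and let $\lambda^u_i$ be the eigenvalues associated with $u$. Suppose that the covariance kernel is Lipschitz and that the local variation of $\G$ on $L^\infty(\Omega)$ grows at most exponentially. Theorem 5 in \cite{FFMZ} then gives
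\begin{equation}\label{eq:old}
\inf_{\Psi',\Psi}\E\|u-\Psi(\Psi'(u))\|\le C\sqrt{\log(1/\epsilon)}\,\min\Big\{\Big\|\sum_{i>n}\lambda_i^\mu\varphi_i^2\Big\|_{L^\infty}^{1/2},\ \Big(\sum_{i>n}\lambda_i^u\Big)^{1/2}\Big\}
\end{equation}
whenever $\sum_{i>n}\lambda_i^\mu\ge\epsilon$, where $0<\epsilon<1/2$. Theorem 4 there is the analogue for $L^2$ inputs, and has no logarithm. In both results the encoder need not be continuous, and the decoder is only required to be Lipschitz on a cube, with a constant that depends on $n$.

For compact sets and worst-case errors, stability is better understood. Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW} used the Johnson--Lindenstrauss lemma and Kirszbraun's theorem to show that, in a Hilbert space, $26n$ latent variables and $2$-Lipschitz maps are as accurate as a net of $2^n$ points, up to a factor $3$. Their argument also works on average. Combined with known quantization rates \cite{LP,DS}, it gives upper bounds for globally Lipschitz $\G$ at a fixed level of stability. In the other direction, covering arguments show that $n$ latent variables with Lipschitz constant $\gamma$ carry $O(n\log\gamma)$ bits at a given relative scale; see \cite{CDPW,PW}, and \cite{LR} for a formulation by rate-distortion theory. Recent work on Gaussian inputs concerns linear dimension reduction \cite{LOCG} or the sample complexity of operator learning \cite{AGM,Liu}, with inputs in a Hilbert space. We know of no result that determines the average reconstruction error as a function of both $n$ and $\gamma$.

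This work provides one. More precisely, we attach to $\mu$ a function $D_\mu$, defined by Shannon's reverse water-filling formula, and prove that the optimal error $\delta_{n,\gamma}$ satisfies
\begin{equation}\label{eq:intro}
\tfrac1{64}\,D_\mu(220\,n\log\gamma)\ \le\ \sup_{\Lip(\G)\le1}\delta_{n,\gamma}(\G(\mu))\ \le\ 270\,D_\mu(c\,n\log\gamma)
\end{equation}
for all $n\ge1$ and $\gamma\ge2$, with an absolute constant $c>0$ (Theorem \ref{thm:main}). The input may take values in any Banach space, and nothing is assumed about its spectrum. The upper bound extends to all the operators covered by \eqref{eq:old}. It yields \eqref{eq:old} without the logarithm and with globally Lipschitz maps (Theorem \ref{thm:tails}). Its main ingredient holds for any square-integrable distribution: on average, a stable autoencoder can imitate every quantizer with $c_0n\log_2\gamma$ bits (Theorem \ref{thm:code}).

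Section \ref{sec:setup} states the problem, and Section \ref{sec:prelim} collects the tools. The main results and their proofs are in Section \ref{sec:theory}. Section \ref{sec:cases} applies them to three examples.

\section{Problem setup}\label{sec:setup}

Let $X$ be a real Banach space, for instance $L^q(\Omega)$ with $\Omega\subset\R^d$ a bounded domain. The input is $\mu=\bar\mu+Z$, where $\bar\mu\in X$ and $Z$ is a centered Gaussian random element of a closed separable subspace of $X$. The PDE enters through its solution operator $\G:X\to V$, where $V$ is a real Hilbert space, and we write $u=\G(\mu)$. We assume that $\G$ is locally Lipschitz and that
\begin{equation}\label{eq:Lambda}
\Lambda:=\E^{1/2}\big[(\lip\G(\mu))^2\big]<+\infty,\qquad \lip\G(x):=\lim_{r\to0^+}\Lip\big(\G|_{B(x,r)}\big).
\end{equation}
The function $\lip\G$ is upper semicontinuous, hence Borel. The growth condition of \cite{FFMZ} gives $\lip\G(x)\le Ae^{\beta\|x\|}$ by the mean value inequality, so it implies \eqref{eq:Lambda} by Fernique's theorem. Throughout, $\log$ is the natural logarithm, $|\cdot|$ is the Euclidean norm, and random elements are separably valued.

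\subsection{Stable autoencoders}

The following is the average-case version of the stable manifold width of \cite{CDPW}, with a Euclidean latent space.

\begin{definition}
For an integrable $V$-valued random variable $u$, set
\[
\delta_{n,\gamma}(u):=\inf\big\{\E\|u-\Psi(\Psi'(u))\|\ :\ \Psi':V\to\R^n,\ \Psi:\R^n\to V,\ \Lip(\Psi')\le1,\ \Lip(\Psi)\le\gamma\big\}.
\]
\end{definition}

Since the latent space can be rescaled, only the product of the two Lipschitz constants matters. Also, $\delta_{n,\gamma}(tu)=t\,\delta_{n,\gamma}(u)$ for $t>0$.

\subsection{Why global stability: a motivating example}

The classes used in \cite{FFMZ} are larger. Let $B$ be the image under $\G$ of the Cameron--Martin unit ball centered at $\bar\mu$. There, an encoder is admissible if it is measurable, integrable and bounded by $M\ge1$ on $B$. A decoder is admissible if it is measurable and has local variation at most $L$ on $[-M,M]^n$. After a translation and a dilation of the latent space, each of our pairs is admissible in this sense for all $M\ge1$ and $L\ge\gamma\max\{1,\operatorname{diam}B\}$. Upper bounds on $\delta_{n,\gamma}$ therefore apply to the left-hand side of \eqref{eq:old}.

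The larger classes, however, admit no useful lower bound. Let $\G$ be the inclusion into $V=L^2(\Omega)$, and let $\mu$ have infinite rank. Then $\PP(u\in B)=0$. Take a Borel isomorphism $\iota:V\to(M+1,M+2)$. Put $\Psi'=0$ on $B$ and $\Psi'=\iota$ elsewhere, and let $\Psi$ be $\iota^{-1}$ extended by zero. This pair is admissible, and its error is zero with $n=1$. The decoders actually built in \cite{FFMZ} are much tamer than this one, but the example shows that optimality has to be discussed in a smaller class.

\section{Preliminaries}\label{sec:prelim}

We need some facts about finite subsets of Hilbert spaces, about water-filling, and about functions of Gaussian variables. The proofs are in Appendix \ref{app}.

\subsection{Encoding finite sets}

Part (i) of the next lemma is the device used in \cite{CDPW}. Estimates like (ii) go back to \cite{Mat}.

\begin{lemma}\label{lem:finite}
Let $Y\subset V$ have $N\ge2$ points. There exist a $1$-Lipschitz map $f:V\to\R^m$ and a $\kappa$-Lipschitz map $g:\R^m\to V$ with
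\begin{equation}\label{eq:finite}
\|v-g(f(v))\|\le(1+\kappa)\dist(v,Y)\qquad\text{for all }v\in V
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(i)] $\kappa=2$ and a suitable $m\le C_0\log N$, where $C_0$ is an absolute constant;
\item[(ii)] any $m\ge1$ and $\kappa=4N^{4/m}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:count}
Partition $\R^k$ by a grid of boxes with sides $\ell_1,\dots,\ell_k\le1$. A ball of radius $r$ meets at most $e^{r^2+2k}/\prod_i\ell_i$ boxes.
\end{lemma}

\subsection{Distortion-rate functions}

A family of numbers $t_i\in(0,1]$ is an \emph{allocation of rate $R\ge0$} if $\frac12\sum_i\log(1/t_i)\le R$. For a summable family $\lambda=(\lambda_i)$ of nonnegative numbers, let
\[
D(\lambda;R):=\inf\Big\{\Big(\sum_it_i\lambda_i\Big)^{1/2}\ :\ (t_i)\text{ is an allocation of rate }R\Big\}.
\]
This is the square root of Shannon's distortion-rate function for independent Gaussians with variances $\lambda_i$ \cite{CT}. Every allocation has $t_i\ge e^{-2R}$, so
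\begin{equation}\label{eq:slow}
D(\lambda;R)\ge e^{-R}D(\lambda;0)=e^{-R}\Big(\sum_i\lambda_i\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:water}
(i) Let $\lambda\ne0$ and $R>0$, and let $\theta>0$ solve $\frac12\sum_i\log^+(\lambda_i/\theta)=R$. The infimum is attained at $t_i=\min\{1,\theta/\lambda_i\}$, and $D(\lambda;R)^2=\sum_i\min\{\lambda_i,\theta\}$.

(ii) Let $A$ be a positive trace class operator with eigenvalues $\lambda$. For every orthonormal basis $(\psi_i)$ and every allocation of rate $R$, one has $D(\lambda;R)^2\le\sum_it_i\langle A\psi_i,\psi_i\rangle$.
\end{lemma}

For a square-integrable random element $w$ of a Hilbert space, $\lambda^w$ denotes the nonincreasing sequence of eigenvalues of its centered covariance. These do not exceed the uncentered eigenvalues, which are the ones used for $u$ in \cite{FFMZ}.

\begin{definition}
The distortion-rate function of the input is $D_\mu(R):=\sup_TD(\lambda^{T\mu};R)$, where $T$ ranges over the linear maps of norm at most one from $X$ into Hilbert spaces.
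\end{definition}

\subsection{Gaussian fields and their nonlinear images}

Let $H\subset X$ be the Cameron--Martin space of $Z$. For every orthonormal basis $(\psi_i)$ of $H$ we have $Z=\sum_i\eta_i\psi_i$ almost surely in $X$, with independent standard normal variables $\eta_i$ \cite{Bog}. The Karhunen--Lo\`eve expansion corresponds to $\psi_i=\sqrt{\lambda_i^\mu}\varphi_i$. The covariance of $T\mu$ is $(T|_H)(T|_H)^*$, which has the same nonzero eigenvalues as $(T|_H)^*(T|_H)$. By Lemma \ref{lem:water}(ii), every such basis and every allocation of rate $R$ satisfy
\begin{equation}\label{eq:alloc}
D_\mu(R)^2\le\sup_{\|T\|\le1}\sum_it_i\|T\psi_i\|^2 .
\end{equation}
In particular $D_\mu(R)^2\le\E\|Z\|^2$, and $D_\mu(R)=D(\lambda^\mu;R)$ when $X$ is a Hilbert space. In Lebesgue spaces, the right-hand side of \eqref{eq:alloc} is controlled by the little Grothendieck inequality \cite{Pis}.

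\begin{lemma}\label{lem:groth}
Let $1\le q\le+\infty$ and let $T$ be a bounded linear map from $L^q(\Omega)$ into a Hilbert space. For all $f_1,\dots,f_k\in L^q(\Omega)$,
\[
\Big(\sum_i\|Tf_i\|^2\Big)^{1/2}\le\sqrt{\pi/2}\,\|T\|\,\Big\|\Big(\sum_if_i^2\Big)^{1/2}\Big\|_{L^q}.
\]
\end{lemma}

Following Zahm, Constantine, Prieur and Marzouk \cite{ZCPM}, we measure the importance of a direction by the mean square of the derivative of $\G$ along it. The next lemma shows that these numbers come from one linear map defined on all of $X$. This matters because $H$ need not be dense in $X$.

\begin{lemma}\label{lem:linear}
Assume \eqref{eq:Lambda}. For each $h\in H$ the directional derivative $\partial_h\G(\mu)$ exists almost surely. There is an orthonormal basis $(\psi_i)$ of $H$ such that the numbers $\lambda_i^{\G}:=\E\|\partial_{\psi_i}\G(\mu)\|^2$ are summable and
\[
D(\lambda^{\G};R)\le\Lambda D_\mu(R)\qquad\text{for all }R\ge0.
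\]
\end{lemma}

Finally, we need a variant of the subspace Poincar\'e inequality of \cite{ZCPM,LOCG} in which the retained coordinates are known with finite precision.

\begin{lemma}\label{lem:poincare}
Expand $Z=\sum_i\eta_i\psi_i$ in the basis of Lemma \ref{lem:linear}. Let $I$ be a finite, possibly empty, set of indices, let $\ell_i>0$, and let $\mathcal F$ be the $\sigma$-field generated by $\lfloor\eta_i/\ell_i\rfloor$, $i\in I$. Then $u$ is square-integrable and
\[
\E\|u-\E[u\,|\,\mathcal F]\|^2\le\sum_{i\in I}\ell_i^2\lambda^{\G}_i+\sum_{i\notin I}\lambda^{\G}_i.
\]
\end{lemma}

\section{Optimal stable reduction for PDEs parametrized by random fields}\label{sec:theory}

We first compare stable autoencoders with quantizers. We then state the two-sided bound and its consequences for covariance tails. The proofs follow in Section \ref{sec:proofs}.

\subsection{From codebooks to autoencoders}

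A \emph{codebook} is a nonempty finite set $\cC\subset V$. We write $d_\cC(v):=\dist(v,\cC)$.

\begin{theorem}\label{thm:code}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $u$ be any square-integrable $V$-valued random variable, $n\ge1$ and $\gamma\ge2$. For every codebook with $\#\cC\le\gamma^{c_0n}$,
\[
\delta_{n,\gamma}(u)\le45\Big(\E\,d_\cC(u)+\gamma^{-n}\,\E^{1/2}\big[d_\cC(u)^2\big]\Big).
\]
\end{theorem}

The point is that the constant does not depend on $\gamma$. Applying Lemma \ref{lem:finite}(ii) directly to $\cC$ would multiply the quantization error by a power of $\gamma$. Averaging is essential here. By the Borsuk--Ulam theorem, every continuous autoencoder with $n$ latent variables has worst-case error at least $1$ on the unit sphere of $\R^{n+1}$, however large $\gamma$ is.

\begin{remark}
If $V$ is finite-dimensional, $\delta_{n,\gamma}(u)$ does not change when $\Psi'$ and $\Psi$ are required to be ReLU networks. Indeed, the proof of \cite[Lemma 2.5]{CDPW} approximates a Lipschitz map on $\R^k$, uniformly on bounded sets and with the same Lipschitz bound, by continuous piecewise affine maps with finitely many pieces. Such maps are ReLU networks \cite{ABMM}, and the errors converge by dominated convergence.
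\end{remark}

\subsection{Bounds on the latent dimension: general inputs}

Our main result reads as follows.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for every Gaussian input $\mu$ in a Banach space $X$, every $n\ge1$ and every $\gamma\ge2$.
\begin{itemize}
\item[(i)] If $\G:X\to V$ is locally Lipschitz and satisfies \eqref{eq:Lambda}, then $u=\G(\mu)$ satisfies
\[
\delta_{n,\gamma}(u)\le270\,\min\big\{\Lambda\,D_\mu(c\,n\log\gamma),\ D(\lambda^u;c\,n\log\gamma)\big\}.
\]
\item[(ii)] There is a $1$-Lipschitz operator $\G:X\to\ell^2$, depending on $\mu$, $n$ and $\gamma$, such that
\[
\delta_{n,\gamma}(\G(\mu))\ge\tfrac1{64}\,D_\mu(220\,n\log\gamma).
\]
\end{itemize}
\end{theorem}

As in \eqref{eq:old}, the autoencoder profits from whichever of the input and the output is simpler. Parts (i) and (ii) together give \eqref{eq:intro}.

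\subsection{Bounds on the latent dimension: inputs in $L^q$}

Let $X=L^q(\Omega)$ with $2\le q\le+\infty$. Given any orthonormal basis $(\psi_i)_{i\ge1}$ of $H$, put
\[
\sigma_k:=\Big\|\Big(\sum_{i>k}\psi_i^2\Big)^{1/2}\Big\|_{L^q(\Omega)},\qquad k\ge0.
\]
For the Karhunen--Lo\`eve basis, $\sigma_n^2=\sum_{i>n}\lambda_i^\mu$ if $q=2$, and $\sigma_n^2=\|\sum_{i>n}\lambda_i^\mu\varphi_i^2\|_{L^\infty}$ if $q=+\infty$.

\begin{theorem}\label{thm:tails}
Let $\G:L^q(\Omega)\to V$ be locally Lipschitz and satisfy \eqref{eq:Lambda}. Let $n\ge1$ and $\gamma\ge2$, and let $c$ be as in Theorem \ref{thm:main}.
\begin{itemize}
\item[(i)] For every $k\ge1$ one has $\delta_{n,\gamma}(u)\le340\,\Lambda\,(\sigma_k+\gamma^{-cn/k}\sigma_0)$. Moreover, if $\sigma_n>0$ and $\gamma\ge(\sigma_0/\sigma_n)^{1/c}$, then
\begin{equation}\label{eq:new}
\delta_{n,\gamma}(u)\le\min\Big\{680\,\Lambda\,\sigma_n,\ \Big(\sum_{i>n}\lambda_i^u\Big)^{1/2}\Big\}.
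\end{equation}
\item[(ii)] If $\sigma_k\le A(k+1)^{-s}$ for some $A,s>0$ and all $k\ge0$, then
\[
\delta_{n,\gamma}(u)\le C_s\,\Lambda A\,(n\log\gamma)^{-s},
\]
where $C_s$ depends only on $s$.
\item[(iii)] If the covariance eigenvalues of $\mu$ in $L^2(\Omega)$ satisfy $\lambda_i^\mu\asymp i^{-2s-1}$ and $\G$ is the inclusion $L^q(\Omega)\to L^2(\Omega)$, then $\delta_{n,\gamma}(u)\ge c'(n\log\gamma)^{-s}$, with $c'>0$ independent of $n$ and $\gamma$.
\end{itemize}
\end{theorem}

Whenever the input tail is nonzero, \eqref{eq:new} implies Theorems 4 and 5 of \cite{FFMZ}, and it removes $\epsilon$ from the latter. Section \ref{sec:cases} shows that the condition $\sigma_n>0$ cannot be dropped, and that $\gamma$ must in general grow like a power of $\sigma_0/\sigma_n$. For algebraic decay, part (ii) gives the order $n^{-s}$ already with $\gamma=2$.

\subsection{Proofs of Theorems \ref{thm:code}, \ref{thm:main} and \ref{thm:tails}}\label{sec:proofs}

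\subsubsection*{Proof of Theorem \ref{thm:code}}

We compress in two stages. Between them we push the data very close to a finite set, so that the second decoder has almost no error to amplify. The push combines dithered rounding with a random shift of dyadic scales, an idea familiar from Lipschitz extension \cite{LN}.

Fix $\gamma_*\ge8^4$ such that $4(1+4\log_2\gamma)^4\le\gamma^{1/8}$ for all $\gamma\ge\gamma_*$, and set
\[
c_0:=\min\Big\{\frac1{C_0\log\gamma_*},\ \frac1{32(1+6C_0)}\Big\}.
\]
Let $N=\#\cC$. If $N=1$, a constant decoder suffices. Otherwise let $f_1:V\to\R^m$ and $g_1:\R^m\to V$ be given by Lemma \ref{lem:finite}(i) for $\cC$. If $\gamma\le\gamma_*$, then $m\le n$, and \eqref{eq:finite} gives $\delta_{n,\gamma}(u)\le3\,\E d_\cC(u)$.

Assume now that $\gamma>\gamma_*$. Take any $\Delta>\E^{1/2}[d_\cC(u)^2]$ and put
\[
\kappa:=\gamma^{1/4}\ge8,\quad\alpha:=\kappa^{-2},\quad\varepsilon:=\gamma^{-n}\Delta,\quad K:=f_1(\cC),\quad\rho(x):=\varepsilon+\dist(x,K),\quad \mathbf x:=f_1(u).
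\]
The function $\rho$ is $1$-Lipschitz on $\R^m$, and $\rho(\mathbf x)\le\varepsilon+d_\cC(u)$.

Given $(\tau,\xi)\in[0,1)\times[0,1)^m$, define scales and lattices by
\[
r_j:=2^{j+\tau}\varepsilon,\qquad\Gamma_j:=\frac{r_j}{\sqrt m}(\xi+\mathbb Z^m),\qquad j\ge0.
\]
Let $P_j$ be coordinatewise rounding to the nearest point of $\Gamma_j$, with ties rounded up. Let $\chi:\R\to\R$ be the continuous function that equals the nearest integer when $\dist(t,\mathbb Z)\le(1-\alpha)/2$ and is affine on each remaining interval. With $\chi$ acting componentwise, set
\begin{gather*}
S_j(x):=\frac{r_j}{\sqrt m}\Big(\xi+\chi\Big(\frac{\sqrt m}{r_j}x-\xi\Big)\Big),\qquad
w(t):=\min\Big\{1,\ \frac1\alpha\dist\big(t,\R\setminus(\tfrac12,1)\big)\Big\},\\
S(x):=x+\sum_{j\ge0}w\big(\rho(x)/r_j\big)\big(S_j(x)-x\big).
\end{gather*}
Since $r_0/2<\varepsilon$, each $x$ has a unique index $j(x)\ge0$ with $r_{j(x)}/2<\rho(x)\le r_{j(x)}$. Only this index can contribute to the sum. We write $P(x):=P_{j(x)}(x)$. Finally, let
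\[
J:=\lceil3n\log_2\gamma\rceil,\qquad Y:=\bigcup_{j=0}^J\{y\in\Gamma_j:\dist(y,K)\le2r_j\}.
\]
We prove three claims.

\medskip\noindent\textbf{Claim 1.} $\Lip(S)\le4/\alpha$, and $|S(x)-x|\le\rho(x)$ for all $x$.

\smallskip\noindent\textbf{Claim 2.} $4(\#Y)^{4/n}\le\kappa$.

\smallskip\noindent\textbf{Claim 3.} For some $(\tau,\xi)$ one has $\E\dist(S(\mathbf x),Y)\le10\,\E\rho(\mathbf x)/\kappa$.

\medskip\noindent\emph{Proof of Claim 1.} The function $\chi(t)-t$ is $\alpha^{-1}$-Lipschitz and bounded by $1/2$. Hence $S_j-\mathrm{id}$ is $\alpha^{-1}$-Lipschitz and bounded in norm by $r_j/2$. This gives the second assertion. It also shows that each term in the sum defining $S$ has Lipschitz constant at most $\frac1\alpha+\frac1{\alpha r_j}\cdot\frac{r_j}2=\frac3{2\alpha}$. At most two terms are involved when two points are compared, so $\Lip(S)\le1+3/\alpha$.\qed

\medskip\noindent\emph{Proof of Claim 2.} By Lemma \ref{lem:count}, with unit sides and $r=2\sqrt m$, a ball of radius $2r_j$ contains at most $e^{6m}\le N^{6C_0}$ points of $\Gamma_j$. Also, $J+1\le1+4n\log_2\gamma\le(1+4\log_2\gamma)^n$. Therefore
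\[
4(\#Y)^{4/n}\le4(1+4\log_2\gamma)^4\,\gamma^{4c_0(1+6C_0)}\le\gamma^{1/8}\gamma^{1/8},
\]
which equals $\kappa$.\qed

\medskip\noindent\emph{Proof of Claim 3.} Fix $x$, draw $(\tau,\xi)$ uniformly, and write $j=j(x)$. This index does not depend on $\xi$. We have
\[
|S(x)-P(x)|\le|S_j(x)-P_j(x)|+\rho(x)\,\mathbf 1_{\{w(\rho(x)/r_j)<1\}}.
\]
Given $\tau$, each coordinate of $S_j(x)-P_j(x)$ is nonzero with probability at most $\alpha$, and is bounded by $r_j/(2\sqrt m)$. So the first term has mean square at most $\alpha r_j^2/4\le\alpha\rho(x)^2$. The ratio $\rho(x)/r_j$ has density $1/(t\log2)\le3$ on $(1/2,1]$, so the event in the second term has probability at most $6\alpha$. The mean of $|S(x)-P(x)|$ is thus at most $(\sqrt\alpha+6\alpha)\rho(x)\le2\rho(x)/\kappa$. By Fubini's theorem we can fix $(\tau,\xi)$ so that
\[
\E|S(\mathbf x)-P(\mathbf x)|\le2\,\E\rho(\mathbf x)/\kappa.
\]
If $\rho(x)\le2^J\varepsilon$, then $j(x)\le J$ and $P(x)\in Y$. For every $x$, since $P_0(K)\subset Y$,
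\[
\dist(S(x),Y)\le\rho(x)+\dist(x,K)+r_0/2\le2\rho(x).
\]
We use this last bound on the event $\rho(\mathbf x)>2^J\varepsilon$. As $\E\rho(\mathbf x)^2\le4\Delta^2=4\gamma^{2n}\varepsilon^2$, we obtain
\[
\E\dist(S(\mathbf x),Y)\le\frac{2\,\E\rho(\mathbf x)}\kappa+\frac{2\,\E\rho(\mathbf x)^2}{2^J\varepsilon}\le\frac{2\,\E\rho(\mathbf x)}\kappa+8\gamma^{-n}\varepsilon.
\]
The claim follows from $\varepsilon\le\rho$ and $\gamma^n\ge\kappa$.\qed

\medskip
By Claim 2 and Lemma \ref{lem:finite}(ii), there are a $1$-Lipschitz $f_2:\R^m\to\R^n$ and a $\kappa$-Lipschitz $g_2:\R^n\to\R^m$ that satisfy \eqref{eq:finite} for $Y$. Claims 1 and 3 give
\[
\E|\mathbf x-g_2(f_2(S(\mathbf x)))|\le\E\rho(\mathbf x)+(1+\kappa)\,\E\dist(S(\mathbf x),Y)\le21\,\E\rho(\mathbf x).
\]
Take $\Psi':=f_2\circ S\circ f_1$ and $\Psi:=g_1\circ g_2$. The product of their Lipschitz constants is at most $8\kappa^3\le\kappa^4=\gamma$. Their error is at most $3\,\E d_\cC(u)+42\,\E\rho(\mathbf x)\le45(\E d_\cC(u)+\varepsilon)$. It remains to let $\Delta$ decrease to $\E^{1/2}[d_\cC(u)^2]$.\qed

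\subsubsection*{Proof of Theorem \ref{thm:main}}

The upper bound rests on Claims 1 and 2 below, and the lower bound on Claims 3 and 4. Claim 3 is a probabilistic form of the covering argument in \cite{CDPW,PW}.

\medskip\noindent\textbf{Claim 1.} For each $R>0$ there is a codebook $\cC\ni\E u$ with $\#\cC\le e^{16R}$ and $\E d_\cC(u)\le5D(\lambda^{\G};R)$.

\smallskip\noindent\textbf{Claim 2.} The same holds with $\lambda^u$ in place of $\lambda^{\G}$.

\smallskip\noindent\textbf{Claim 3.} Let $U$ be a random element of $V$ with $\E\|U-v\|^2\le M^2$ for some $v\in V$. Suppose that every closed ball of radius $2r$ has probability at most $p$ under the law of $U$. If $(1+4\gamma M/r)^np\le1/4$, then $\delta_{n,\gamma}(U)\ge r/2$.

\smallskip\noindent\textbf{Claim 4.} For every linear map $T$ of norm at most one from $X$ into a Hilbert space, there is a $1$-Lipschitz $\G:X\to\ell^2$ with $\delta_{n,\gamma}(\G(\mu))\ge\frac1{32}D(\lambda^{T\mu};220\,n\log\gamma)$.

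\medskip
These claims imply the theorem. Put $c:=c_0/16$ and $R:=cn\log\gamma$, and let $\lambda$ be $\lambda^{\G}$ or $\lambda^u$. In both cases
\begin{equation}\label{eq:var}
\E^{1/2}\|u-\E u\|^2\le D(\lambda;0)\le e^RD(\lambda;R).
\end{equation}
This holds for every $R$, by \eqref{eq:slow} and, in the first case, Lemma \ref{lem:poincare} with $I=\emptyset$. Since $d_\cC(u)\le\|u-\E u\|$ and $e^R\le\gamma^n$, Theorem \ref{thm:code} gives $\delta_{n,\gamma}(u)\le45(5+1)D(\lambda;R)$. Together with Lemma \ref{lem:linear}, this proves (i). For (ii), apply Claim 4 to a map $T$ that attains at least half of the supremum defining $D_\mu(220\,n\log\gamma)$.

The first two claims share some notation. Write $\lambda$ for the relevant family and $D:=D(\lambda;R)$. If $\lambda=0$ there is nothing to prove. Otherwise take the optimal allocation $(t_i)$ of Lemma \ref{lem:water}, and let $I:=\{i:t_i\le1/4\}$ and $k:=\#I$. Then
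\begin{equation}\label{eq:I}
k\le\frac R{\log2}\le2R,\qquad\prod_{i\in I}t_i^{-1/2}\le e^R,\qquad\sum_{i\in I}t_i\lambda_i+\sum_{i\notin I}\lambda_i\le4D^2.
\end{equation}
If $k=0$, the codebook $\{\E u\}$ has error at most $2D$. So we may assume $k\ge1$, and hence $R\ge\log2$. We partition $\R^I$ by the grid of boxes with sides $\sqrt{t_i}$ and a vertex at the origin. By \eqref{eq:var} and the Cauchy--Schwarz inequality, an event of probability at most $e^{-2R}$ contributes at most $D$ to $\E d_\cC(u)$ whenever $\E u\in\cC$.

\medskip\noindent\emph{Proof of Claim 1.} Let $\eta_I=(\eta_i)_{i\in I}$. The codebook consists of $\E u$ and the conditional means $\E[u\,|\,\eta_I\in\mathsf b]$, where $\mathsf b$ ranges over the boxes that meet the centered ball of radius $\sqrt{10R}$. By Lemma \ref{lem:count} and \eqref{eq:I}, $\#\cC\le1+e^{15R}\le e^{16R}$. Since $\E e^{|\eta_I|^2/4}=2^{k/2}\le e^{R/2}$, we have $\PP(|\eta_I|^2>10R)\le e^{-2R}$. This event contributes at most $D$. By Lemma \ref{lem:poincare} and \eqref{eq:I}, its complement contributes at most $2D$.\qed

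\medskip\noindent\emph{Proof of Claim 2.} Write $u=\E u+\sum_i\sqrt{\lambda_i}\,\omega_iv_i$, with $(v_i)$ orthonormal and $\E\omega_i^2=1$. Let $\zeta$ be the least number $2^j$, $j\ge0$, such that $|\omega_I|\le2^j\sqrt k$. Then $\E\zeta\le1+2\,\E|\omega_I|/\sqrt k\le3$. With $J:=\lceil R/\log2\rceil$, we also have $\PP(\zeta>2^J)\le4^{-J}\le e^{-2R}$. The codebook consists of $\E u$ and the points
\[
\E u+2^j\sum_{i\in I}\sqrt{\lambda_i}\,z_iv_i,\qquad0\le j\le J,
\]
where $z$ is the center of a box that meets the centered ball of radius $\sqrt k$. By Lemma \ref{lem:count}, $\#\cC\le1+(J+1)e^{7R}\le e^{16R}$. On the event $\zeta\le2^J$, choose $2^j=\zeta$ and the box containing $\omega_I/\zeta$. The coordinates in $I$ then produce an error of at most $\zeta D/2$. The remaining coordinates have mean norm at most $2D$. Altogether $\E d_\cC(u)\le\frac32D+2D+D$.\qed

\medskip\noindent\emph{Proof of Claim 3.} Let $\Lip(\Psi')\le1$ and $\Lip(\Psi)\le\gamma$. With probability at least $3/4$ we have $\|U-v\|\le2M$, and then $\Psi'(U)$ lies in the ball of radius $2M$ around $\Psi'(v)$. Cover this ball by at most $(1+4\gamma M/r)^n$ balls of radius $r/\gamma$, with centers $z_l$. If in addition $\|U-\Psi(\Psi'(U))\|\le r$, then $U$ is within $2r$ of some $\Psi(z_l)$. So the error is at most $r$ with probability at most $\frac14+\frac14$, and its mean is at least $r/2$.\qed

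\medskip\noindent\emph{Proof of Claim 4.} We wind each principal coordinate of $T\mu$ along a bounded curve. This makes the output small while keeping it hard to quantize. Let $\lambda=\lambda^{T\mu}$, which we may assume to be nonzero, and keep only the positive eigenvalues, with orthonormal eigenvectors $e_i$. Let $R:=220\,n\log\gamma$, take $\theta$ from Lemma \ref{lem:water}, and put
\[
a_i:=\lambda_i/\theta,\qquad R_i:=\tfrac12\log^+a_i,\qquad b_i:=2+R_i,\qquad Q:=\sum_i\big(\min\{a_i,1\}+R_i\big).
\]
Then $Q=D(\lambda;R)^2/\theta+R$. Define $h:\R\to\ell^2$ by
\[
h(t):=e^{-t^2/2}\big(t^j/\sqrt{j!}\big)_{j\ge0}-(1,0,0,\dots).
\]
This is the classical Hilbert space embedding associated with the Gaussian kernel \cite{Sch}. It satisfies $h(0)=0$ and $\|h(t)-h(t')\|^2=2(1-e^{-(t-t')^2/2})$, whence
\begin{equation}\label{eq:helix}
\tfrac12\min\{(t-t')^2,2\}\le\|h(t)-h(t')\|^2\le\min\{(t-t')^2,2\}.
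\end{equation}
Set
\[
\G(x):=\Big(\sqrt{\theta b_i}\;h\Big(\frac{\langle T(x-\bar\mu),e_i\rangle}{\sqrt{\theta b_i}}\Big)\Big)_i\in\ell^2(\ell^2)\cong\ell^2,\qquad U:=\G(\mu)/\sqrt\theta.
\]
By \eqref{eq:helix}, $\G$ is well defined and $1$-Lipschitz, and $\E\|U\|^2\le\sum_i\min\{a_i,2b_i\}\le4Q$. If $U'$ is an independent copy of $U$, then \eqref{eq:helix} also gives
\[
\|U-U'\|^2\ge\sum_iW_i,\qquad W_i:=\min\{a_ig_i^2,b_i\},
\]
with independent standard normal variables $g_i$. When $a_i>1$,
\[
\E e^{-W_i}\le(1+2a_i)^{-1/2}+e^{-b_i}\le(2^{-1/2}+e^{-2})e^{-R_i}\le e^{-(1+R_i)/6}.
\]
When $a_i\le1$, we have $W_i\ge a_i\mathbf 1_{\{|g_i|\ge1\}}$ and $\PP(|g_i|\ge1)\ge0.3$, so that
\[
\E e^{-W_i}\le1-0.3(1-e^{-a_i})\le1-0.18\,a_i\le e^{-a_i/6}.
\]
Hence $\E e^{-\|U-U'\|^2}\le e^{-Q/6}$, and $\PP(\|U-U'\|\le\sqrt Q/4)\le e^{Q/16-Q/6}\le e^{-Q/10}$. It follows that every ball of radius $\sqrt Q/8$ has probability at most $p:=e^{-Q/20}\le\gamma^{-11n}$.

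Take $M=2\sqrt Q$ and $r=\sqrt Q/16$ in Claim 3. Its hypothesis holds, because $(1+128\gamma)^np\le\gamma^{9n-11n}\le1/4$. We conclude that $\delta_{n,\gamma}(\G(\mu))\ge\sqrt{\theta Q}/32\ge D(\lambda;R)/32$.\qed

\subsubsection*{Proof of Theorem \ref{thm:tails}}

Let $R=cn\log\gamma$. By Theorem \ref{thm:main}, \eqref{eq:alloc} and Lemma \ref{lem:groth}, every allocation of rate $R$ satisfies
\begin{equation}\label{eq:Lq}
\delta_{n,\gamma}(u)\le340\,\Lambda\,\Big\|\sum_it_i\psi_i^2\Big\|_{L^{q/2}}^{1/2}.
\end{equation}

(i) Choose $t_i=\gamma^{-2cn/k}$ for $i\le k$ and $t_i=1$ otherwise. This gives the first assertion, and $k=n$ gives the first bound in \eqref{eq:new}. For the second bound, project $u-\E u$ onto the first $n$ eigenvectors of its covariance. Both maps are then $1$-Lipschitz.

(ii) Let $k:=1+\lfloor R/(s+\frac12)\rfloor$ and $t_i:=\min\{1,(i/k)^{2s+1}\}$. This is an allocation of rate $R$, since $(s+\frac12)\log(k^k/k!)\le(s+\frac12)(k-1)$. With $t_0=0$, we have $\sum_it_i\psi_i^2=\sum_{j=1}^k(t_j-t_{j-1})\sum_{i\ge j}\psi_i^2$. The triangle inequality in $L^{q/2}$ yields
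\[
\Big\|\sum_it_i\psi_i^2\Big\|_{L^{q/2}}\le\sum_{j=1}^k\frac{(2s+1)j^{2s}}{k^{2s+1}}\,\sigma_{j-1}^2\le(2s+1)A^2k^{-2s}.
\]
Now use \eqref{eq:Lq} and $k\ge R/(s+\frac12)$.

(iii) We isolate one block of coordinates, as is customary for quantization lower bounds (see, e.g., \cite{Liu}). Condition on all Karhunen--Lo\`eve coefficients with index outside $(k,2k]$. The conditional law of $u$ is a $k$-dimensional Gaussian, with total variance at most $M^2:=k\lambda^\mu_{k+1}$ and density at most $(2\pi\lambda^\mu_{2k})^{-k/2}$. Put $r:=(k\lambda^\mu_{2k})^{1/2}/10$. A $k$-dimensional ball of radius $2r$ has volume at most $(8\pi er^2/k)^{k/2}$, hence conditional probability at most $(e/25)^{k/2}\le e^{-k}$. The ratio $M/r$ is bounded uniformly in $k$. Claim 3 of the previous proof therefore applies with $k=\lceil C'n\log\gamma\rceil$, where $C'$ depends only on $\lambda^\mu$. Every admissible pair has conditional mean error at least $r/2\asymp k^{-s}$, and integration gives the result.\qed

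\section{Case studies}\label{sec:cases}

The three examples below can be treated analytically. We write $\Delta_{n,\gamma}(\mu)$ for the supremum of $\delta_{n,\gamma}(\G(\mu))$ over all $1$-Lipschitz operators $\G:X\to\ell^2$.

\subsection{Darcy flow with Mat\'ern log-permeability}

Let $\Omega$ be a bounded Lipschitz domain and $X=L^\infty(\Omega)$. Let $\mu$ be the restriction to $\Omega$ of a stationary Gaussian field with spectral density comparable to $(1+|\omega|^2)^{-\nu-d/2}$, where $\nu>0$. Its paths are continuous on $\overline\Omega$, and $H=H^{\nu+d/2}(\Omega)$ with equivalent norms. The singular values of the embedding of this space into $L^2(\Omega)$ are of order $i^{-\nu/d-1/2}$ \cite{ET}, so $\lambda_i^\mu\asymp i^{-2\nu/d-1}$.

We use the freedom in the choice of basis to avoid estimating the eigenfunctions $\varphi_i$. Fix a bounded linear extension operator $\mathcal E$ from $H$ to the periodic Sobolev space of the same order on a large cube. Order the real Fourier modes by increasing frequency. Apply the Gram--Schmidt process to the Riesz representers of the Fourier coefficients of $\mathcal Eh$, discarding dependent vectors. Since $\mathcal E$ is injective, this yields an orthonormal basis $(\psi_i)$ of $H$. If $h\perp\psi_1,\dots,\psi_k$, the first $k$ coefficients of $\mathcal Eh$ vanish, and the Cauchy--Schwarz inequality gives
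\[
\|h\|_{L^\infty}\le C\Big(\sum_{j>k}j^{-2\nu/d-1}\Big)^{1/2}\|h\|_H\le C'(k+1)^{-\nu/d}\|h\|_H.
\]
The supremum of $\|h\|_{L^\infty}$ over such unit vectors is $\sigma_k$. Parts (ii) and (iii) of Theorem \ref{thm:tails} now give
\[
\Delta_{n,\gamma}(\mu)\asymp(n\log\gamma)^{-\nu/d}\qquad\text{uniformly in }n\ge1,\ \gamma\ge2.
\]

Let $u\in H^1_0(\Omega)$ solve $-\nabla\cdot(e^\mu\nabla u)=f$, with $f\in H^{-1}(\Omega)$, and take $V=L^2(\Omega)$. By \cite[Proposition 2]{FFMZ}, $\lip\G(x)\le Ce^{6\|x\|_{L^\infty}}$. Hence $\delta_{n,\gamma}(u)\le C(n\log\gamma)^{-\nu/d}$ for every $\nu>0$. This includes the range $\nu<1/2$, where the kernel is not Lipschitz and \eqref{eq:old} does not apply. For this particular operator we claim only the upper bound, since the output term in Theorem \ref{thm:main} may be smaller.

\subsection{Exponentially decaying spectra}

Let $X=L^2(\Omega)$ and $\lambda_i^\mu=e^{-i}$. The level $\theta=e^{-k}$ corresponds to $R=k(k-1)/4$ and $D_\mu(R)^2\asymp ke^{-k}$. By \eqref{eq:intro},
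\[
\log\big(1/\Delta_{n,\gamma}(\mu)\big)\asymp\sqrt{n\log\gamma}\qquad\text{as }n\log\gamma\to+\infty.
\]
The Karhunen--Lo\`eve tail, however, is $\sigma_n\asymp e^{-n/2}$. For large $n$, a bound $\Delta_{n,\gamma}(\mu)\le C\sigma_n$ therefore forces $\log\gamma\gtrsim n\asymp\log(\sigma_0/\sigma_n)$. So the condition on $\gamma$ in \eqref{eq:new} is optimal up to the value of the exponent, and no fixed $\gamma$ makes the tail estimate valid for all inputs and operators.

\subsection{Finitely many random parameters}

Let $\mu$ be a standard Gaussian vector in $X=\R^p$. Then $D_\mu(R)=\sqrt p\,e^{-R/p}$, and
\[
\tfrac1{64}\sqrt p\;\gamma^{-220n/p}\le\Delta_{n,\gamma}(\mu)\le270\sqrt p\;\gamma^{-cn/p}.
\]
In the classes of \cite{FFMZ}, $n=p$ latent variables give zero error (Theorem 3 there). Under a stability constraint, no finite $n$ does so for all $1$-Lipschitz operators. For small $\epsilon$, the budget $n\log\gamma$ needed to guarantee the error $\epsilon\sqrt p$ is of order $p\log(1/\epsilon)$.

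\section{Conclusions}

For Gaussian inputs and the class of Lipschitz solution operators, the latent dimension and the stability of an autoencoder act through the single quantity $n\log\gamma$. The attainable error is the distortion-rate function of the input at that rate, up to absolute constants in both. Covariance tails give the right order in $n$ for the Mat\'ern family, with no logarithmic loss in $L^\infty$. For exponentially decaying spectra they can be guaranteed only with exponentially large Lipschitz constants.

These are existence results: they say nothing about the width, depth or training of the networks. The constants $c$ and $220$ are also far apart, which matters when $D_\mu$ decays faster than any power. Finding the sharp constant in the rate, and bounding the size of networks that attain it, remain open.

\appendix
\section{Technical proofs for Section \ref{sec:prelim}}\label{app}

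\begin{proof}[Proof of Lemma \ref{lem:finite}]
It suffices to find $f:Y\to\R^m$ with $\kappa^{-1}\|y-y'\|\le|f(y)-f(y')|\le\|y-y'\|$. By Kirszbraun's theorem \cite{BL}, Lipschitz maps between subsets of Hilbert spaces extend with the same constant. Extend $f$, and let $g$ extend its inverse. Then $g\circ f$ is $\kappa$-Lipschitz and fixes $Y$, which gives \eqref{eq:finite}.

In case (i), $f$ is provided by the Johnson--Lindenstrauss lemma \cite{JL}. For (ii), let $A:\operatorname{span}Y\to\R^m$ have independent $N(0,1/m)$ entries. For a unit vector $v$ and $t>0$, Markov's inequality applied to $e^{m|Av|^2/4}$ and to $e^{-mt^2|Av|^2/2}$ gives
\[
\PP(|Av|\ge t)\le(\sqrt2\,e^{-t^2/4})^m\le(2/t)^m,\qquad\PP(|Av|\le1/t)\le e^{m/2}(1+t^2)^{-m/2}\le(2/t)^m.
\]
Take $t=2N^{2/m}$. A union bound over the pairs of points of $Y$ gives a failure probability of at most $N(N-1)/N^2<1$. So $f=A/t$ works for some $A$, with $\kappa=t^2$.
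\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
The boxes in question lie in a ball of radius $r'=r+\sqrt k$. Comparison with the Gaussian integral bounds its volume by $(2\pi)^{k/2}e^{r'^2/2}\le e^{k}e^{r^2+k}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:water}]
The cases $\lambda=0$ and $R=0$ of (ii) are immediate. Otherwise, the function
\[
F(a):=\min_{0<t\le1}\{ta+\theta\log(1/t)\}=\min\{a,\theta\}+\theta\log^+(a/\theta)
\]
is nonnegative and concave on $[0,+\infty)$. If $(e_j)$ is an orthonormal eigenbasis of $A$, Jensen's inequality gives $F(\langle A\psi_i,\psi_i\rangle)\ge\sum_j\langle\psi_i,e_j\rangle^2F(\lambda_j)$. Summing over $i$,
\[
\sum_it_i\langle A\psi_i,\psi_i\rangle+2\theta R\ge\sum_jF(\lambda_j)=\sum_j\min\{\lambda_j,\theta\}+2\theta R.
\]
For $\psi_i=e_i$, equality holds at $t_i=\min\{1,\theta/\lambda_i\}$. This proves (i), and then (ii).
\end{proof}

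\begin{proof}[Proof of Lemma \ref{lem:groth}]
By density we may assume that the $f_i$ are constant on the cells of a finite partition of $\Omega$. Restrict $T$ to the space of such functions, whose dual is the same space with the $L^{q'}$ norm, $1/q+1/q'=1$. Let $h_i:=T^*Tf_i$ and $\Sigma^2:=\sum_i\|Tf_i\|^2$. Then
\[
\Sigma^2=\int_\Omega\sum_if_ih_i\le\Big\|\Big(\sum_if_i^2\Big)^{1/2}\Big\|_{L^q}\Big\|\Big(\sum_ih_i^2\Big)^{1/2}\Big\|_{L^{q'}}.
\]
With independent standard normal variables $g_i$, we have $(\sum_ih_i^2)^{1/2}=\sqrt{\pi/2}\,\E|\sum_ig_ih_i|$ pointwise. So the last factor is at most $\sqrt{\pi/2}\,\|T\|\,\E\|\sum_ig_iTf_i\|\le\sqrt{\pi/2}\,\|T\|\,\Sigma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
Let $F\subset H$ be a finite-dimensional subspace. The field $\mu$ is the sum of a nondegenerate Gaussian vector in $F$ and an independent remainder. By Rademacher's theorem for Hilbert-valued maps and Fubini's theorem, for almost every realization $x$ of $\mu$ the map $F\ni f\mapsto\G(x+f)$ is differentiable at $0$. Call its derivative $S_x$. In particular, the directional derivatives exist almost surely.

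Fix such an $x$ and let $\ell=\lip\G(x)$. We extend $S_x$ to a linear map on $X$ of norm at most $\ell$, by the averaging method of Lindenstrauss \cite{Lin} (see also \cite[Chapter 7]{BL}). For $y\in X$, let $\G_0(y)$ be the weak limit of $j(\G(x+y/j)-\G(x))$ along a fixed free ultrafilter on $\mathbb N$. Then $\G_0$ is $\ell$-Lipschitz and equals $S_x$ on $F$. Take translation invariant means $\mathsf M_y$ on the abelian group $X$ and $\mathsf M_f$ on $F$, acting weakly on bounded $V$-valued functions, and set
\[
Lh:=\mathsf M_y\mathsf M_f\big[\G_0(y+f+h)-\G_0(y+f)\big],\qquad h\in X.
\]
We have $\|Lh\|\le\ell\|h\|$, and $L$ is additive by the invariance of $\mathsf M_y$. So $L$ is linear. If $h\in F$, the bracket equals $\phi(f+h)-\phi(f)+S_xh$, where $\phi(f):=\G_0(y+f)-\G_0(f)$ is bounded for fixed $y$. The invariance of $\mathsf M_f$ gives $Lh=S_xh$.

Let $\mathcal B$ be the set of symmetric bilinear forms $b$ on $X$ with $0\le b(y,y)\le\|y\|^2$ for all $y$. It is convex, and it is compact under pointwise convergence by Tychonoff's theorem. Its set of restrictions $\mathcal B|_F$ is thus a compact convex subset of a finite-dimensional space. We have shown that $\langle S_x\cdot,S_x\cdot\rangle\in(\lip\G(x))^2\,\mathcal B|_F$ for almost every $x$. Taking expectations, we find that the form
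\[
a(h,h'):=\E\langle\partial_h\G(\mu),\partial_{h'}\G(\mu)\rangle,\qquad h,h'\in H,
\]
satisfies $a|_F\in\Lambda^2\mathcal B|_F$. The closed sets $\{b\in\mathcal B:\Lambda^2b|_F=a|_F\}$ therefore have the finite intersection property, and some $b$ belongs to all of them.

Let $T$ be the canonical map from $X$ into the Hilbert space defined by $b$. Then $\|T\|\le1$ and $a(h,h')=\Lambda^2\langle Th,Th'\rangle$ on $H$. The operator $(T|_H)^*(T|_H)$ has trace $\E\|TZ\|^2<+\infty$. Choose $(\psi_i)$ to be an orthonormal eigenbasis. Up to zeros and reordering, $\lambda^{\G}=\Lambda^2\lambda^{T\mu}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poincare}]
Let $f:\R\to V$ be bounded and locally Lipschitz, and write $\operatorname{Var}f=\E\|f-\E f\|^2$. Under the standard normal law, the Gaussian Poincar\'e inequality, applied to each coordinate of $f$, gives $\operatorname{Var}f\le\E\|f'\|^2$. Now condition this law on an interval of length $\ell$, and let $p$ and $P$ be the resulting density and distribution function. Since $p$ is unimodal, $\min\{P,1-P\}\le\ell p$ on the interval. By the Cauchy--Schwarz inequality,
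\[
\operatorname{Var}f=\iint_{s<t}\|f(t)-f(s)\|^2p(s)p(t)\,ds\,dt\le\ell\int\|f'\|^2P(1-P)\le\ell^2\int\|f'\|^2p.
\]

Given $\mathcal F$, the variables $\eta_i$ remain independent. Those with $i\in I$ are conditioned on intervals of length $\ell_i$, and the others are standard normal. Let $\pi_r$ be the metric projection of $V$ onto the centered ball of radius $r$. It is $1$-Lipschitz, so composition with it does not increase the norms of derivatives. The Efron--Stein inequality bounds the variance of a function of independent variables by the sum of its expected one-variable variances \cite{BLM}. It extends to countably many variables by martingale convergence. We apply it to $\pi_ru$, conditionally on $\mathcal F$. If $u'$ is a conditionally independent copy of $u$, we obtain
\[
\tfrac12\,\E\|\pi_ru-\pi_ru'\|^2\le\sum_{i\in I}\ell_i^2\lambda_i^{\G}+\sum_{i\notin I}\lambda_i^{\G}.
\]
By Fatou's lemma, the same bound holds for $\frac12\E\|u-u'\|^2$. The case $I=\emptyset$ shows that $u$ is square-integrable, and then $\frac12\E\|u-u'\|^2=\E\|u-\E[u\,|\,\mathcal F]\|^2$ for every $I$.
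\end{proof}

\end{document}
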